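# Accuracy Limits of Log-Concave Inverse Problems from Polynomially Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average kernel size of Gottschling, Iagaru, Gawlikowski and Sgouralis locates the best achievable reconstruction error within a factor of two. It needs several solutions for each measurement, which a dataset of independent signals does not supply. We show that, for log-concave models, polynomially many independent signals suffice. Let the unknown prior be any log-concave density on $\mathbb R^d$, with covariance $\Sigma$. From $(d+1)^{\mathrm{poly}(1/\varepsilon)}$ signals we select one surrogate prior whose posteriors are within $\varepsilon\sqrt{d\|\Sigma\|}$ of the true ones, in root mean square Wasserstein distance. This holds simultaneously for all forward problems with log-concave likelihood, including exact linear, Poisson and quantized measurements. It determines the accuracy limit and the average kernel size to the same order of precision. The exponent must grow like a power of $1/\varepsilon$, and no polynomial bound holds for general likelihoods. The selection is an exhaustive search. For linear problems satisfying an additional regularity condition, least squares regression finds the root mean square limit in polynomial time. The proofs use the recent solution of the Kannan–Lovász–Simonovits conjecture.

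**Keywords.** Inverse problems, accuracy bounds, average kernel size, log-concave measures, sample complexity

## 1 Introduction

When reconstruction methods stop improving on a benchmark, either they have exhausted the information in the measurements or a better method remains to be found. Deciding between the two requires the *accuracy limit*, the least error of any decoder. Burger and Roith [4] ask whether reconstruction errors can be quantified at all.

Gottschling, Iagaru, Gawlikowski and Sgouralis [1], building on [2], approach this through the average distance between signals that produce the same measurement. The accuracy limit lies between half of this *average kernel size* and its full value. Their convergence theorem assumes that one can sample the true posterior.

### 1.1 Does a dataset determine its accuracy limit?

In practice one has a forward model, a noise model and a collection of signals. The prior is unknown, so the posterior cannot be sampled. We ask how many signals are needed to determine the accuracy limit from these inputs alone. For log-concave models and any fixed precision per pixel, the number is polynomial in the number of pixels.

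## 2 Overview of the paper

### 2.1 Problem outline

A signal $x$ is drawn from an unknown density $\mu$ supported in a convex set $\mathcal M_1\subset\mathbb R^d$. We observe $y=F(x,e)$, where the noise $e$ is independent of $x$. Write $\mu^y$ for the posterior. Fix $p\in[1,2]$ and a continuous pseudo-metric $d_{\mathcal X}$. For a probability measure $\nu$, put
$$
r(\nu)=\inf_z\Big(\int d_{\mathcal X}(x,z)^p\,d\nu(x)\Big)^{1/p},\qquad
\kappa(\nu)=\Big(\iint d_{\mathcal X}(x,x')^p\,d\nu(x)\,d\nu(x')\Big)^{1/p}.
$$
The accuracy limit and the average kernel size are
$$
c_{\rm opt}=\inf_\phi\big(\mathbb E\,d_{\mathcal X}(x,\phi(y))^p\big)^{1/p}=\big(\mathbb E\,r(\mu^y)^p\big)^{1/p},\qquad
\operatorname{Kersize}=\big(\mathbb E\,\kappa(\mu^y)^p\big)^{1/p}.
$$
The task is to estimate them from independent samples $x_1,\dots,x_M$ of $\mu$.

### 2.2 Challenges for estimating accuracy limits

*(i) The data contain no feasible sets.* In high dimension a measurement typically identifies its signal within the dataset. The empirical accuracy limit is then close to zero, whatever the true limit is.

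*(ii) The prior cannot be learned in the usual sense.* Log-concave density estimation suffers from the curse of dimensionality [7]. Polynomially many samples do not even determine the volume of a convex body within a constant factor [8].

*(iii) Conditioning amplifies errors.* A prior that is accurate per pixel can be almost singular to the true one. Existing stability bounds for posteriors depend on the evidence [9], which is typically exponentially small in the number of measurements.

### 2.3 Contributions

We summarize the results for the Euclidean distance. Throughout, $c$ and $C$ are positive universal constants and $\Sigma$ is the covariance of $\mu$.

**Main result 2.1 (Polynomially many signals suffice; Theorem 3.2).** *For every log-concave prior and every forward problem with log-concave likelihood, $(d+1)^{\mathrm{poly}(1/\varepsilon)}$ signals determine the accuracy limit and the average kernel size within $\varepsilon\sqrt{d\|\Sigma\|}$. The sample size depends neither on the number of measurements nor on the noise level.*

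**Main result 2.2 (Fast bounds; Theorem 3.4).** *For $p=2$ and linear problems satisfying a regularity condition, polynomial decoders approach the accuracy limit at a rate per coordinate that is independent of the dimension. Uniform distributions on boxes satisfy the condition.*

**Main result 2.3 (Sharpness; Theorem 5.1).** *For small $\varepsilon$ and large $d$, inpainting under a log-concave prior requires $d^{c\varepsilon^{-2/9}}$ signals. For $F(x)=xx^{\mathsf T}$, whose likelihood is not log-concave, no polynomial number suffices.*

The main step is to find a prior $q$ that is strongly log-concave, with a small parameter of order $u$, and has relative entropy $\mathrm{KL}(\mu\|q)\le Cu^2d$. Conditioning on a log-concave likelihood preserves the first property, and preserves the second on average. Talagrand's inequality converts relative entropy into squared distance at the price of a factor $1/u$, leaving an error $Cud$. The exponent two in $u^2$ is what overcomes challenge (iii).

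### 2.4 Outlook and impact

The surrogate is selected before any forward problem is specified. One dataset can therefore be used to compare sampling patterns, doses and quantizers. The result also justifies running the algorithm of [1] on posteriors of a suitably learned prior.

### 2.5 Outline

Section 3 states the main results, Section 4 applies them, and Section 5 gives lower bounds. Sections 6 and 7 discuss earlier work and limitations. The proofs are in Section 8.

## 3 Main results

### 3.1 Problem formulation

A density is *log-concave* if it equals $e^{-V}$ for a convex function $V$, possibly taking the value $+\infty$. It is *$\alpha$-strongly log-concave* if $V-\alpha|x|^2/2$ is convex.

**Definition 3.1.** A forward problem has *log-concave likelihood* if
$$
\mathbf 1_{\mathcal M_1}(x)\,dx\;\mathbb P(F(x,e)\in dy)=\Lambda_y(dx)\,\lambda(dy).
$$
Here $\lambda$ is a $\sigma$-finite measure, and $(\Lambda_y)$ is a measurable family of measures, each having a log-concave density on an affine subspace $H_y\subset\mathbb R^d$.

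The posterior $q^y$ of a density $q$ is the normalization of $q\Lambda_y$. The subspaces $H_y$ allow for exact measurements.

Put $|v|_\Sigma=|\Sigma^{-1/2}v|$. Let $W_2$ and $W_\Sigma$ be the quadratic Wasserstein distances for $|\cdot|$ and $|\cdot|_\Sigma$. Let $L$ be any constant such that
$$
d_{\mathcal X}(x,x')\le L|x-x'|_\Sigma\quad\text{whenever $x,x'$ lie in a common }H_y. \tag{3.1}
$$
For the Euclidean distance, $L=\|\Sigma\|^{1/2}$ is always admissible.

### 3.2 Algorithm for estimating the accuracy limit

Section 8.4 constructs a finite family $\mathcal Q$ of strongly log-concave densities. It depends only on $d$ and $\varepsilon$.

**Algorithm 1.** The inputs are signals $x_1,\dots,x_M$ and fresh independent measurements $y_1,\dots,y_K$. The measurements need no ground truth, and can also be simulated from further signals.

1. Whiten the second half of the signals, using the empirical mean and covariance of the first half.
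2. Split the second half into $\lceil C\log(2|\mathcal Q|)\rceil$ equal blocks. For each $e^{-U}\in\mathcal Q$, compute the median of the block averages of $U$.
3. Select the density with the smallest median and undo the whitening. Call the result $q$.
4. Return
$$
\hat c=\Big(\frac1K\sum_k r(q^{y_k})^p\Big)^{1/p},\qquad \hat\kappa=\Big(\frac1K\sum_k \kappa(q^{y_k})^p\Big)^{1/p}.
$$

### 3.3 Accuracy limits from polynomially many signals

**Theorem 3.2.** *Let $\mu$ be any log-concave density on $\mathbb R^d$. Let $0<\varepsilon<1$ and $M\ge(d+1)^{C\varepsilon^{-48}}$. With probability at least $0.99$, the density $q$ satisfies $\mathrm{KL}(\mu\|q)\le\varepsilon^4d$, and the following statements hold simultaneously for all forward problems with log-concave likelihood.*

*(i) For $y$ drawn from the true model, $\mathbb E\,W_\Sigma(\mu^y,q^y)^2\le\varepsilon^2d$.*

*(ii) For every $p\in[1,2]$ and every $d_{\mathcal X}$ satisfying (3.1),*
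$$
\mathbb E|\hat c-c_{\rm opt}|\le(\varepsilon+CK^{-1/4})L\sqrt d,\qquad
\mathbb E|\hat\kappa-\operatorname{Kersize}|\le(2\varepsilon+CK^{-1/4})L\sqrt d,
$$
*where the expectations are over $y_1,\dots,y_K$.*

*(iii) For the same $p$ and $d_{\mathcal X}$, any measurable decoder that attains the infimum in $r(q^y)$ has true error at most $c_{\rm opt}+2\varepsilon L\sqrt d$.*

No smoothness, strong convexity or independence of pixels is assumed of $\mu$.

### 3.4 Fast bounds

Now let $F(x,e)=Ax+e$ with $A\in\mathbb R^{m\times d}$. Take $p=2$ and the Euclidean distance. For $D\ge1$, let $c_D$ be the least error of a decoder whose coordinates are polynomials of degree at most $D$. It depends only on moments of order at most $2D$.

**Definition 3.3.** A random vector with a log-concave density is *$\rho$-regular* if its whitened version becomes $\rho^{-2}$-strongly log-concave after adding an independent $N(0,bI)$ vector, for some $b\ge0$.

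**Theorem 3.4.** *(i) Suppose that $(x,e)$ is $\rho$-regular, or that $x$ is $\rho$-regular and $e=0$. If $0<\varepsilon<1$ and $D\ge C\rho^2\varepsilon^{-30}$, then*
$$
c_D-\varepsilon\sqrt{(d+m)\|\Sigma\|}\le c_{\rm opt}\le c_D .
$$
*(ii) If $x$ is $\rho$-regular and $e\sim N(0,\sigma^2I)$ with $\sigma>0$, then for every $D\ge1$,*
$$
c_{\rm opt}^2\le c_D^2\le\Big(1+\frac CD\Big(1+\frac{\rho^2\|A\Sigma A^{\mathsf T}\|}{\sigma^2}\Big)\Big)c_{\rm opt}^2 .
$$
*(iii) In both cases, for $0<\delta<1$, least squares on $C_D(d+m)^{2D}\delta^{-2}$ pairs $(x,y)$ finds $c_D$ with relative error at most $\delta$, with probability at least $0.99$. Here $C_D$ depends only on $D$.*

For fixed $D$, the computation in (iii) takes polynomial time.

## 4 Accuracy limits in applied inverse problems

### 4.1 Tomography and quantized sensing

Definition 3.1 covers the following measurements.

- Exact data $y=Ax$, and data $y=Ax+e$ with any log-concave noise density.
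- Independent Poisson counts with means $\langle a_i,x\rangle+b_i$ that are positive on $\mathcal M_1$, as in emission tomography.
- Independent Poisson counts with means $b_ie^{-\langle a_i,x\rangle}$, as in transmission tomography.
- Quantization of $Ax+e$ into convex cells, with log-concave noise. This includes one-bit sensing.

The likelihood of localization microscopy in [1] is generally not log-concave, so that example is not covered.

### 4.2 Super-resolution

The satellite model of [1] is linear and its signals lie in a box. Theorem 3.2 applies to every log-concave prior on that box, with any log-concave noise.

If signal and noise are uniform on boxes, Theorem 3.4(i) applies with $\rho^2=12$. Indeed, each whitened coordinate lies in $[-\sqrt3,\sqrt3]$, so its posterior variance is at most $3$. After adding $N(0,6I)$, the Hessian of the potential is at least $1/6-3/36=1/12$.

For exact undersampled data, the additive guarantee becomes a relative one.

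**Corollary 4.1.** *Let $\mu$ be log-concave and $y=Ax$ with $\operatorname{rank}A\le d/2$. Take $p=2$ and the Euclidean distance. Suppose that $L_-|v|_\Sigma\le|v|\le L_+|v|_\Sigma$ on $\ker A$. Then $c_{\rm opt}\ge cL_-\sqrt d$. Consequently, $(d+1)^{\mathrm{poly}(L_+/(\delta L_-))}$ signals determine $c_{\rm opt}$ within a factor $1\pm\delta$, with probability at least $0.9$.*

## 5 Sharpness

**Theorem 5.1.** *Take $p=2$ and the Euclidean distance.*

*(i) For all sufficiently small $\varepsilon$ and all $d\ge d_0(\varepsilon)$, there is a coordinate projection $F$ with the following property. Any procedure that finds $c_{\rm opt}$ within $\varepsilon\sqrt{d\|\Sigma\|}$, with probability $2/3$ for every log-concave prior, needs at least $d^{c\varepsilon^{-2/9}}$ signals.*

*(ii) For $F(x)=xx^{\mathsf T}$, no procedure using polynomially many signals finds $c_{\rm opt}$ within $\frac14\sqrt{d\|\Sigma\|}$ with probability $2/3$ for every log-concave prior.*

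Thus, for log-concave priors and likelihoods, the optimal exponent of $d$ lies between two powers of $1/\varepsilon$.

## 6 Relation to previous work

The closest works are [1, 2], which bound the accuracy limit through feasible sets. The assessment of hallucinations in [3] also uses such sets. Levin and Nadler [5] estimated the limit for denoising small image patches from very large collections. Without assumptions on the distribution, Bayes errors cannot be estimated at any uniform rate [6]. We know of no earlier polynomial sample bound, at arbitrary fixed precision, for all log-concave priors.

Jalal, Karmalkar, Dimakis and Price [10] showed that posterior sampling tolerates Wasserstein errors in the prior, for Gaussian random matrices and up to constant factors. Theorem 3.2 approximates the posterior itself, for every log-concave likelihood. Polynomial estimators are a standard model of efficient inference [22], and Theorem 3.4 gives a class of problems on which they are nearly optimal.

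Several ideas in the proofs come from elsewhere.

- Following the covariance along a path of exponential tilts goes back to Eldan and Klartag [17]. Lemma 8.1 is also related to small-ball estimates such as those in [23].
- Lemma 8.2 uses the convexity argument of Cover and Zhang [18]. The comparison of smoothed entropies follows Polyanskiy and Wu [19].
- Bounding the metric entropy of Lipschitz functions by polynomial truncation appears in Bizeul and Klartag [20].
- The differential identities in Lemma 8.5 are due to Klartag and Putterman [21].
- Theorem 5.1 uses the pure spin-glass Hamiltonian and the standard method of planting.

## 7 Discussion and conclusion

For log-concave models, the accuracy limit can be recovered from polynomially many signals, without samples from the true posterior.

There are three limitations. The exponents have not been optimized and are far too large for practical use, except possibly in Theorem 3.4(ii). Algorithm 1 searches a huge family that is constructed non-explicitly, and we do not prove that polynomial time suffices for every log-concave prior. Finally, log-concavity includes proper total variation, Besov and Gaussian priors with convex constraints, but excludes multimodal image models.

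## References

1. N. M. Gottschling, D. Iagaru, J. Gawlikowski, I. Sgouralis. Average kernel sizes: computable sharp accuracy bounds for inverse problems. arXiv:2510.10229.
2. N. M. Gottschling, P. Campodonico, V. Antun, A. C. Hansen. On the existence of optimal set-valued decoders and their accuracy bounds for ill-posed inverse problems. arXiv:2311.16898.
3. D. Iagaru, N. M. Gottschling, A. C. Hansen, J. Garnier. On hallucinations in inverse problems: fundamental limits and provable assessment methods. arXiv:2605.13146.
4. M. Burger, T. Roith. Learning in image reconstruction: a cautionary tale. *SIAM News*, 2024.
5. A. Levin, B. Nadler. Natural image denoising: optimality and inherent bounds. *CVPR*, 2011.
6. A. Antos, L. Devroye, L. Györfi. Lower bounds for Bayes error estimation. *IEEE TPAMI*, 1999.
7. A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.
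8. R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, 2011.
9. B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 2020.
10. A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.
11. P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
12. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
13. S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 2000.
14. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
15. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
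16. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies. *Math. Res. Lett.*, 2001.
17. R. Eldan, B. Klartag. Approximately Gaussian marginals and the hyperplane conjecture. *Contemp. Math.*, 2011.
18. T. Cover, Z. Zhang. On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Inform. Theory*, 1994.
19. Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 2016.
20. P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.
21. B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse*, 2023.
22. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
23. P. Bizeul. The slicing problem via small ball estimates. Preprint, 2025.

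## 8 Proofs

### 8.1 Known results

A law is *isotropic* if it has mean zero and covariance $I$. We write $h$ for differential entropy, $\gamma$ for the standard Gaussian measure and $Z$ for an independent standard Gaussian vector.

**(T1)** There is a universal $C_P\ge1$ such that $\operatorname{Var}_\mu g\le C_P\int|\nabla g|^2d\mu$ for every isotropic log-concave $\mu$ and every locally Lipschitz $g$. This is the Kannan–Lovász–Simonovits conjecture, proved in the preprint [11].

**(T2)** Let $\nu$ be $\alpha$-strongly log-concave on an affine subspace. Then [12, 13]
$$
\operatorname{Var}_\nu g\le\alpha^{-1}\int|\nabla g|^2d\nu,\qquad W_2(\nu',\nu)^2\le2\alpha^{-1}\mathrm{KL}(\nu'\|\nu).
$$
Moreover, $\nu$ is the image of $\gamma$ under an $\alpha^{-1/2}$-Lipschitz map [14].

**(T3)** Linear images and independent sums preserve log-concavity. If independent vectors $\xi_i$ have log-concave densities relative to $N(0,\Gamma_i)$, then $\sum A_i\xi_i$ has one relative to $N(0,\sum A_i\Gamma_iA_i^{\mathsf T})$ [12].

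**(T4)** Let $\xi_1,\dots,\xi_N$ be independent copies of an isotropic vector in $\mathbb R^d$ with Poincaré constant at most $C_P$. Then the law of $N^{-1/2}\sum\xi_i$ is within $\sqrt{C_Pd/N}$ of $\gamma$ in $W_2$ [15].

**(T5)** Under a log-concave law, polynomials of degree at most $D$ satisfy $\|g\|_4\le C_D\|g\|_2$ [16].

We also use standard facts about smoothing. If $X$ is log-concave and $W=X+\sigma Z$ has density $e^{-V}$, then
$$
0\preceq\nabla^2V\preceq\sigma^{-2}I,\qquad \mathbb E|\nabla V(W)|^2\le d/\sigma^2,\qquad \mathbb E\langle\nabla V(W),W\rangle=d. \tag{8.1}
$$
Let $\mathcal P$ be the class of log-concave laws on $\mathbb R^d$ whose mean has norm at most $1$ and whose covariance lies between $I/2$ and $2I$.

### 8.2 Adding curvature and adding smoothness

**Lemma 8.1.** *Let $\mu$ be isotropic and log-concave, and let $0<u\le u_0:=e^{-4C_P}$. There is $\theta\in\mathbb R^d$ such that $\mu_u\propto e^{\langle\theta,x\rangle-u|x|^2/2}\mu$ satisfies $\mathrm{KL}(\mu\|\mu_u)\le Cu^2d$.*

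*Proof.* Put $\Phi(v,\theta)=\log\int e^{\langle\theta,x\rangle-v|x|^2/2}d\mu$. For $v>0$ this is smooth, with positive definite Hessian in $\theta$. It is coercive in $\theta$, because $0$ is interior to the support of $\mu$. Its minimizer $\theta(v)$ is therefore smooth in $v$, and the corresponding measure $\mu_v$ is centered.

As $v\downarrow0$, $\Phi(v,\cdot)$ converges uniformly near $0$ to $\Phi(0,\cdot)$, which has a strict minimum at $0$. Hence $\theta(v)\to0$, and all moments of $\mu_v$ converge to those of $\mu$. Let $A_v$ be the covariance of $\mu_v$.

For a polynomial $g$ we have
$$
\frac d{dv}\int g\,d\mu_v=-\int gR_v\,d\mu_v,
$$
where $R_v$ equals $|x|^2/2$ minus an affine function. Mass and mean do not change with $v$, so $R_v$ is orthogonal to affine functions in $L^2(\mu_v)$. Put $w(v)=\|R_v\|_{L^2(\mu_v)}$. Applying (T1) to the whitened measure gives
$$
w(v)^2\le\operatorname{Var}_{\mu_v}(|x|^2/2)\le C_P\|A_v\|_{\rm HS}^2. \tag{8.2}
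$$

For symmetric $B$ and $\xi=A_v^{-1/2}x$, (T1) also gives $\operatorname{Var}_{\mu_v}\langle B\xi,\xi\rangle\le4C_P\|B\|_{\rm HS}^2$. By Cauchy–Schwarz and duality,
$$
\|A_v^{-1/2}A_v'A_v^{-1/2}\|_{\rm HS}\le2\sqrt{C_P}\,w(v).
$$
Now $A_0=I$ and
$$
\frac d{dv}\|\log A_v\|_{\rm HS}^2=2\operatorname{tr}\big((\log A_v)A_v^{-1/2}A_v'A_v^{-1/2}\big).
$$
With $w_*=\sup_{0<v\le u_0}w(v)<\infty$, it follows that
$$
\|\log A_v\|_{\rm HS}\le2\sqrt{C_P}\,v\,w_*. \tag{8.3}
$$

By (T2), every eigenvalue $t$ of $A_v$ is at most $1/v$. Since $t/\log t$ increases for $t\ge e$,
$$
t\le e+\frac{|\log t|}{v\log(1/v)}.
$$
Combining this with (8.2) and (8.3),
$$
w(v)\le e\sqrt{C_Pd}+\frac{2C_P}{\log(1/v)}\,w_*\le e\sqrt{C_Pd}+\frac{w_*}2.
$$
Thus $w_*\le2e\sqrt{C_Pd}$.

Finally, let $\Delta(v)=\mathrm{KL}(\mu\|\mu_v)=vd/2+\Phi(v,\theta(v))$. Then $\Delta'(v)=(d-\operatorname{tr}A_v)/2$ and $\Delta''(v)=w(v)^2$. Both $\Delta$ and $\Delta'$ vanish at $0$, so $\Delta(u)\le w_*^2u^2/2$. ∎

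**Lemma 8.2.** *If $X$ has law in $\mathcal P$ and $0<\sigma\le1$, then $h(X+\sigma Z)\le h(X)+C\sigma^{2/3}d$.*

*Proof.* We may assume that $X$ is centered. Let $W=X+\sigma Z$ have density $e^{-V}$ and covariance $\Gamma$, so that $I/2\preceq\Gamma\preceq3I$. Put $N=\lceil\sigma^{-2/3}\rceil$ and $a=\sigma\sqrt N$.

Let $S$ be the sum of $N$ independent copies of $W$, divided by $\sqrt N$. By (T1) and (T4), couple $S$ with $G\sim N(0,\Gamma)$ so that $\mathbb E|S-G|^2\le Cd/N$. Take $(S,G)$ independent of $W$, and put
$$
W'=\frac{W+\sigma S}{1+a},\qquad W''=\frac{W+\sigma G}{1+a}.
$$

The vector $W'$ is a convex combination of copies of $W$, so $\mathbb EV(W')\le h(W)$. Convexity and smoothness of $V$ give
$$
\frac{\sigma^2}2|\nabla V(W')-\nabla V(W)|^2\le V(W')-V(W)-\langle\nabla V(W),W'-W\rangle.
$$
Taking expectations and using (8.1), we get $\mathbb E|\nabla V(W')-\nabla V(W)|^2\le2ad/\sigma^2$.

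The increment $W''-W'$ is centered and independent of $W$, and its second moment is at most $C\sigma^2d/N$. Therefore
$$
\begin{aligned}
h(W'')\le\mathbb EV(W'')
&\le\mathbb EV(W')+\mathbb E\langle\nabla V(W')-\nabla V(W),W''-W'\rangle+\frac{\mathbb E|W''-W'|^2}{2\sigma^2}\\
&\le h(W)+Cd\big(\sqrt{a/N}+1/N\big).
\end{aligned}
$$
We have $h(W+\sigma G)=h(W'')+d\log(1+a)$. Since $\Gamma\succeq I/2$, we obtain
$$
h(X+\sqrt{3/2}\,\sigma Z)\le h(W+\sigma G)\le h(X+\sigma Z)+C\sigma^{2/3}d.
$$
Apply this at the noise levels $(2/3)^{j/2}\sigma$, $j\ge1$, and sum. The claim follows because $h(X+tZ)\to h(X)$ as $t\downarrow0$. ∎

### 8.3 A finite family of surrogates

**Lemma 8.3.** *For $0<\eta<1$, the class $\mathcal P$ contains an $\eta\sqrt d$-net for $W_2$ whose log-cardinality is at most $(d+1)^{C\eta^{-4}}$.*

*Proof.* Let $\nu\in\mathcal P$ and $v=c\eta^2$. Lemma 8.1, applied after whitening, gives a $(v/2)$-strongly log-concave $\nu_v$ with $\mathrm{KL}(\nu\|\nu_v)\le Cv^2d$. By (T2), $W_2(\nu,\nu_v)^2\le Cvd$, and $\nu_v=T_\#\gamma$ for a $\sqrt{2/v}$-Lipschitz map $T$.

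Let $T_J$ be the Hermite expansion of $T$ up to degree $J$. Then
$$
\|T-T_J\|_{L^2(\gamma)}^2\le\frac1{J+1}\int\|\nabla T\|_{\rm HS}^2\,d\gamma\le\frac{2d}{v(J+1)}.
$$
For $J=\lceil C\eta^{-4}\rceil$ we get $W_2(\nu,(T_J)_\#\gamma)\le\eta\sqrt d/4$. In particular, $\|T_J\|_{L^2(\gamma)}\le2\sqrt d$.

These maps lie in a ball of a space of dimension at most $d(d+1)^J$. That ball has an $\eta\sqrt d/4$-net with at most $(1+16/\eta)^{d(d+1)^J}$ points. For each net point, choose a member of $\mathcal P$ within $\eta\sqrt d/2$ of its image measure, if there is one. The chosen laws form the required net. ∎

**Proposition 8.4.** *Let $0<u\le u_0$. For every $\nu\in\mathcal P$ there is a smooth density $q_\nu=e^{-U}$ with*
$$
\tfrac u3I\preceq\nabla^2U\preceq2u^{-6}I
$$
*such that, for every $\mu\in\mathcal P$:*

*(a) $\operatorname{Var}_\mu U\le Cu^{-12}d$;*

*(b) if $W_2(\mu,\nu)\le u^6\sqrt d$, then $\mathrm{KL}(\mu\|q_\nu)\le Cu^2d$.*

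*Proof.* Put $\sigma=u^3$. Couple $X\sim\mu$ and $\tilde X\sim\nu$ optimally, and set $W=X+\sigma Z$ and $\tilde W=\tilde X+\sigma Z$. Define $q_\nu$ by whitening the law of $\tilde W$, applying Lemma 8.1, and undoing the whitening. The Hessian bounds follow from (8.1), and
$$
\mathbb EU(\tilde W)\le h(\tilde W)+Cu^2d\le Cd. \tag{8.4}
$$

The upper Hessian bound and $\int e^{-U}=1$ imply $\min U\ge\frac d2\log(\pi\sigma^2)$. The same Hessian bound gives $|\nabla U|^2\le4\sigma^{-2}(U-\min U)$. Hence
$$
\mathbb E|\nabla U(\tilde W)|^2\le C\sigma^{-2}d\log(1/\sigma). \tag{8.5}
$$
Since $\mathbb E|X-\tilde W|^2\le Cd$, it follows that $\mathbb E|\nabla U(X)|^2\le C\sigma^{-4}d$. Now (T1) gives (a).

In (b) we have $\mathbb E|W-\tilde W|^2\le\sigma^4d$. Jensen's inequality, Taylor's formula and (8.5) give
$$
\mathbb EU(X)\le\mathbb EU(W)\le\mathbb EU(\tilde W)+C\sigma\sqrt{\log(1/\sigma)}\,d.
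$$
If $e^{-V}$ is the density of $W$, then (8.1) and Lemma 8.2 give
$$
h(\tilde W)\le\mathbb EV(\tilde W)\le h(W)+C\sigma d\le h(X)+Cu^2d.
$$
Together with (8.4), these yield $\mathrm{KL}(\mu\|q_\nu)=\mathbb EU(X)-h(X)\le Cu^2d$. ∎

### 8.4 Proofs of Theorem 3.2 and Corollary 4.1

*Proof of Theorem 3.2.* Put $u=c\varepsilon^2$. Let $\mathcal Q$ consist of the densities $q_\nu$, where $\nu$ ranges over the net of Lemma 8.3 with $\eta=u^6$. Then $\log|\mathcal Q|\le(d+1)^{C\varepsilon^{-48}}$.

*Selection.* In coordinates where $\mu$ is isotropic, (T5) shows that the empirical mean and second-moment matrix have expected squared error at most $Cd^2/M$. So, with probability at least $0.995$, the whitening in Step 1 maps $\mu$ into $\mathcal P$. We condition on this event and work in the coordinates of Step 1.

By our choice of $M$, each block contains at least $Cu^{-16}$ signals. By Proposition 8.4(a) and Chebyshev's inequality, a block average of $U$ is within $u^2d$ of $\int U\,d\mu$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians have this accuracy with probability at least $0.995$.

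Since $\mathrm{KL}(\mu\|e^{-U})=\int U\,d\mu-h(\mu)$, Proposition 8.4(b) shows that the selected density satisfies
$$
\mathrm{KL}(\mu\|q)\le Cu^2d.
$$
This event does not involve the forward problem.

*Conditioning.* Fix a forward problem with log-concave likelihood. Put $z_\mu(y)=\int\mu\,d\Lambda_y$ and $z_q(y)=\int q\,d\Lambda_y$. The true measurement has density $z_\mu$ with respect to $\lambda$, and $\int z_q\,d\lambda\le1$. Therefore
$$
\mathbb E\,\mathrm{KL}(\mu^y\|q^y)=\mathrm{KL}(\mu\|q)-\int z_\mu\log\frac{z_\mu}{z_q}\,d\lambda\le\mathrm{KL}(\mu\|q).
$$
Each $q^y$ is $(u/3)$-strongly log-concave on $H_y$. By (T2),
$$
\mathbb E\,W_2(\mu^y,q^y)^2\le\frac6u\,\mathrm{KL}(\mu\|q)\le Cud. \tag{8.6}
$$
In these coordinates $|v|_\Sigma^2\le2|v|^2$. Taking the constant in $u=c\varepsilon^2$ small proves (i) and the stated entropy bound.

*Consequences.* Both posteriors are supported on $H_y$. Coupling them and using (3.1) gives
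$$
|r(\mu^y)-r(q^y)|\le LW_\Sigma(\mu^y,q^y),\qquad|\kappa(\mu^y)-\kappa(q^y)|\le2LW_\Sigma(\mu^y,q^y).
$$
By Minkowski's inequality and $p\le2$, replacing $q$ by $\mu$ in Step 4 changes the two outputs by at most $\varepsilon L\sqrt d$ and $2\varepsilon L\sqrt d$ in expectation.

Next,
$$
r(\mu^y)^p\le\kappa(\mu^y)^p\le(2L)^p\,\mathbb E\big[|x-\mathbb Ex|_\Sigma^p\mid y\big].
$$
By (T5), these variables have second moments at most $C(L^2d)^p$. Their averages over $K$ measurements thus have expected error at most $C(L\sqrt d)^pK^{-1/2}$. The inequality $|a^{1/p}-b^{1/p}|\le|a-b|^{1/p}$ completes (ii).

For (iii), the true conditional error of the decoder is at most
$$
r(q^y)+LW_\Sigma(\mu^y,q^y)\le r(\m u^y)+2LW_\Sigma(\mu^y,q^y).
$$
Take $L^p$ norms and apply (i). ∎

*Proof of Corollary 4.1.* Let $\xi$ be the whitened signal. The measurement is equivalent to $P\xi$, where $P$ is an orthogonal projection of corank $k\ge d/2$. Lemma 8.2 with $\sigma=1$ gives $h(\xi)\ge-Cd$, while $h(P\xi)\le Cd$. Since Gaussians maximize entropy for a given variance,
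$$
\mathbb E\big|\xi-\mathbb E[\xi\mid P\xi]\big|^2\ge\frac k{2\pi e}\exp\Big(\frac2k\big(h(\xi)-h(P\xi)\big)\Big)\ge cd.
$$
As $x-\mathbb E[x\mid y]\in\ker A$, we get $c_{\rm opt}\ge cL_-\sqrt d$. Now apply Theorem 3.2 and Markov's inequality, with $L=L_+$, $\varepsilon=c\delta L_-/L_+$ and $K=\lceil\varepsilon^{-4}\rceil$ simulated measurements. ∎

### 8.5 Proof of Theorem 3.4

**Lemma 8.5.** *Let $\nu$ be a log-concave density on $\mathbb R^m$ such that $\nu*N(0,bI)$ is $\rho^{-2}$-strongly log-concave for some $b\ge0$. Let $\Pi_D$ be the projection in $L^2(\nu)$ onto polynomials of degree at most $D\ge1$. Then every Lipschitz function $\psi$ satisfies*
$$
\|\psi-\Pi_D\psi\|_{L^2(\nu)}^2\le\frac{C\rho^2}D\int|\nabla\psi|^2d\nu.
$$

*Proof.* Let $Y\sim\nu$ and $Y_s=Y+B_s$, where $B$ is an independent Brownian motion. Write $\nu_s=e^{-V_s}$ for the density of $Y_s$, and put $Q_s\varphi(Y_s)=\mathbb E[\varphi(Y)\mid Y_s]$. Assume $f=\psi-\Pi_D\psi\ne0$, and set
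$$
g_s=Q_sf,\qquad N(s)=\int g_s^2\,d\nu_s>0,\qquad E(s)=\int|\nabla g_s|^2d\nu_s,\qquad R=E/N.
$$

*Step 1: differential inequalities.* The heat equation gives $\partial_sg_s=\square g_s$, where $\square=\frac12\Delta-\nabla V_s\cdot\nabla$. Integration by parts gives
$$
\frac d{ds}\int\varphi_s\,d\nu_s=\int(\partial_s-\square)\varphi_s\,d\nu_s.
$$
This is justified for the functions below. Indeed, the posterior of $Y$ is $s^{-1}$-strongly log-concave and its mean is Lipschitz in $Y_s$. Hence $g_s$, $V_s$ and their derivatives grow at most polynomially.

Taking $\varphi_s=g_s^2$ and $\varphi_s=|\nabla g_s|^2$, we find
$$
N'=-E,\qquad E'=-\int\Big(\|\nabla^2g_s\|_{\rm HS}^2+2\langle\nabla^2V_s\nabla g_s,\nabla g_s\rangle\Big)d\nu_s.
$$
Cauchy–Schwarz and Bochner's formula give
$$
\frac{E^2}N\le\int(\Delta g_s-\nabla V_s\cdot\nabla g_s)^2d\nu_s=\int\Big(\|\nabla^2g_s\|_{\rm HS}^2+\langle\nabla^2V_s\nabla g_s,\nabla g_s\rangle\Big)d\nu_s.
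$$
Hence $R'\le-\alpha R$ whenever $\nabla^2V_s\succeq\alpha I$.

Put $a(s)=\rho^2+(s-b)_+$. By (T3), we may take $\alpha=0$ for $s<b$ and $\alpha=1/a(s)$ for $s>b$. Thus $a(s)R(s)$ is nonincreasing.

*Step 2: decay at infinity.* In this step, constants may depend on $\nu$, $m$ and $D$. For bounded $g$, put $G(y)=\mathbb Eg(y+B_s)$. Differentiating the Gaussian kernel and using Cauchy–Schwarz gives
$$
\|\nabla^{D+1}G\|_{L^2(\nu)}\lesssim s^{-(D+1)/2}\|g\|_{L^2(\nu_s)}.
$$
Subtract from $G$ a polynomial of degree at most $D$ so that all derivatives of order at most $D$ have mean zero. Applying the Poincaré inequality $D+1$ times, and using that $f$ is orthogonal to this polynomial, we get
$$
\Big|\int g_s\,g\,d\nu_s\Big|=\Big|\int fG\,d\nu\Big|\lesssim s^{-(D+1)/2}\|f\|_2\,\|g\|_{L^2(\nu_s)}.
$$
So $N(s)=O(s^{-(D+1)})$.

*Step 3: decay at all times.* Suppose that $a(s_1)R(s_1)=t<D+1$ for some $s_1$. By Step 1, $(\log N)'\ge-t/a(s)$ for $s\ge s_1$. Then $N(s)\gtrsim s^{-t}$, contradicting Step 2. Therefore $R(s)\ge(D+1)/(\rho^2+s)$ for all $s>0$, and
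$$
N(s)\le(1+s/\rho^2)^{-(D+1)}\|f\|_2^2. \tag{8.7}
$$

*Step 4: telescoping.* Put $s_{-1}=0$ and $s_j=2^j\rho^2/D$ for $j\ge0$. Let $f_j$ and $\psi_j$ be the conditional expectations of $f(Y)$ and $\psi(Y)$ given $Y_{s_j}$. They form reverse martingales, and $f_j\to0$ in $L^2$. Thus
$$
\|f\|_2^2=\int f\psi\,d\nu=\sum_{j\ge-1}\mathbb E\big[f_j(\psi_j-\psi_{j+1})\big].
$$
Applying (T2) to the posterior of $Y$,
$$
\|\psi_j-\psi_{j+1}\|_2\le\|\psi(Y)-\psi_{j+1}\|_2\le\sqrt{s_{j+1}}\,\|\nabla\psi\|_2.
$$
By (8.7) and Bernoulli's inequality, $\|f_j\|_2\le2^{1-j}\|f\|_2$. Summing gives $\|f\|_2\le C\rho D^{-1/2}\|\nabla\psi\|_2$. ∎

*Proof of Theorem 3.4.* The inequality $c_{\rm opt}\le c_D$ holds by definition.

(i) Let $\xi\in\mathbb R^n$, with $n\le d+m$, be the whitened version of $(x,e)$, or of $x$ if $e=0$. Up to an affine bijection, $y$ is an orthogonal projection of $\xi$. By (T3), its law satisfies the hypothesis of Lemma 8.5.

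Apply Proposition 8.4 in dimension $n$, with $u=c\varepsilon^2$ and with both $\mu$ and $\nu$ equal to the law of $\xi$. Let $\psi(y)$ be the posterior mean under the resulting density $e^{-U}$. By (8.6),
$$
\mathbb E\big|\psi(y)-\mathbb E[\xi\mid y]\big|^2\le Cun.
$$
For a unit vector $v$ in the observed subspace,
$$
\partial_v\psi=v-\operatorname{Cov}(\xi,\partial_vU\mid y),
$$
where the covariance is taken under $e^{-U}$. By (T2) and the Hessian bounds, each coordinate of $\psi$ is $Cu^{-7}$-Lipschitz.

Lemma 8.5 now approximates $\psi$ by a polynomial map with mean squared error at most $C\rho^2u^{-14}n/D$. This is at most $un$ when $D\ge C\rho^2\varepsilon^{-30}$. Taking the signal coordinates and undoing the whitening proves (i).

(ii) Let $b$ be as in Definition 3.3. By (8.1), $b\le\rho^2$. Put $t=\|A\Sigma A^{\mathsf T}\|$. By (T3), adding $N(0,btI)$ to $y$ gives a $(\sigma^2+\rho^2t)^{-1}$-strongly log-concave law.

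Let $\psi(y)$ and $\Gamma_y$ be the true posterior mean and covariance. Then $\nabla\psi=\Gamma_yA^{\mathsf T}/\sigma^2$, and $A\Gamma_yA^{\mathsf T}\preceq\sigma^2I$ by (T2). Hence
$$
\mathbb E\|\nabla\psi\|_{\rm HS}^2\le\sigma^{-2}\,\mathbb E\operatorname{tr}\Gamma_y=c_{\rm opt}^2/\sigma^2.
$$
Multiplication by cutoffs extends Lemma 8.5 to smooth functions with $\psi,\nabla\psi\in L^2$. The claim follows from $c_D^2=c_{\rm opt}^2+\|\psi-\Pi_D\psi\|_2^2$.

(iii) Polynomials of degree at most $D$ in $(x,y)$ form a subspace of $L^2$ of dimension $N\le(d+m+1)^D$. Take an orthonormal basis of it. By (T5), the empirical Gram matrix from $M$ pairs has expected squared Hilbert–Schmidt distance at most $C_DN^2/M$ from the identity. With probability at least $0.99$, this distance is at most $\delta$. On that event, every polynomial decoder has empirical squared error within a factor $1\pm\delta$ of its true squared error. Take the minimum over decoders. ∎

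### 8.6 Proof of Theorem 5.1

Fix an odd $k\ge9$ and put $\beta=k^{-5/2}/8$. All limits are taken as $d\to\infty$. Let $\gamma_B$ be $\gamma$ conditioned on $B=\{|x|^2\le(1+1/k)d\}$, and note that $\gamma(B)\to1$.

For a $k$-tensor $G$ with independent standard Gaussian entries, define
$$
H(x)=\beta\sqrt d\,\big\langle G,(x/\sqrt d)^{\otimes k}\big\rangle,\qquad
R(x,x')=\mathbb E\,H(x)H(x')=\beta^2d\,\Big(\frac{\langle x,x'\rangle}d\Big)^k.
$$
Put
$$
w_G(x)=e^{H(x)-R(x,x)/2},\qquad z_G=\int w_G\,d\gamma_B,\qquad \mu_G=\frac{w_G}{z_G}\,\gamma_B.
$$

*Step 1: log-concavity.* For unit vectors $v,v'$, the variance of $\langle G,v^{\otimes k}-v'^{\otimes k}\rangle$ is at most $k|v-v'|^2$. By the Sudakov–Fernique inequality and Gaussian concentration, with probability $1-o(1)$,
$$
\sup_{|v|=1}|\langle G,v^{\otimes k}\rangle|\le2\sqrt{kd}.
$$
By Banach's theorem on symmetric multilinear forms, this supremum is the multilinear norm of the symmetrization of $G$. So $\|\nabla^2H\|\le4\beta k^{5/2}=1/2$ on $B$. As $R(x,x)$ is convex, $\mu_G$ is then $\frac12$-strongly log-concave. In particular, its covariance is at most $2I$.

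*Step 2: indistinguishability.* Call a pair $x,x'$ *bad* if $|\langle x,x'\rangle|>d^{3/4}$. For all other pairs, $|R|\le d^{1-k/4}$. On $B\times B$ we have $|R(x,x')|\le\langle x,x'\rangle^2/(16d)$. A one-dimensional Gaussian integral therefore gives, for large $d$,
$$
\iint_{\rm bad}e^{|R|}\,d\gamma_B\,d\gamma_B\le e^{-\sqrt d/16}\iint e^{\langle x,x'\rangle^2/(8d)}\,d\gamma_B\,d\gamma_B\le2e^{-\sqrt d/16}. \tag{8.8}
$$
Consequently $\mathbb Ez_G=1$ and
$$
\operatorname{Var}z_G=\iint(e^R-1)\,d\gamma_B\,d\gamma_B\le3d^{1-k/4}.
$$

Let $M\le d^{k/8-1}$. By Chebyshev's inequality, the event $\mathcal G=\{|z_G-1|\le d^{-1/4}/M\}$ has probability $1-o(1)$. On it, $z_G^{-M}=1+o(1)$.

Draw $G$, and then draw $M$ samples from $\mu_G$. By (8.8), the probability that $\mathcal G$ holds and some pair of samples is bad is $o(1)$. If no pair is bad, then
$$
\mathbb E_G\Big[\mathbf 1_{\mathcal G}\,z_G^{-M}\prod_iw_G(x_i)\Big]\le(1+o(1))\exp\Big(\sum_{i<j}R(x_i,x_j)\Big)=1+o(1).
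$$
Thus every event has probability at most its $\gamma_B^{\otimes M}$-probability plus $o(1)$, uniformly in the event. The two laws of the sample are within $o(1)$ in total variation.

*Step 3: inpainting.* Write $x=(y,z)$, where $z$ consists of the last $\lfloor d/k\rfloor$ coordinates, and observe $y$. By symmetry, $c_{\rm opt}(\gamma_B)^2=(1+o(1))d/k$.

Under $\mu_G$, consider the decoder $\hat z=\nabla_zH(y,0)$. To evaluate it, weight the joint law of $(G,x)$ by $z_G$. Under the weighted law $x\sim\gamma_B$, and given $x$ the field $H$ is shifted by $R(x,\cdot)$. Hence
$$
\hat z\mid x\sim N(\tau z,\tau I),\qquad\tau=\beta^2k\,(|y|^2/d)^{k-1}.
$$
The bounded variable $\tau$ converges in probability to $\tau_0=\beta^2k(1-1/k)^{k-1}$, which is of order $k^{-4}$. By the law of large numbers,
$$
\frac kd\,|z-\hat z|^2\to(1-\tau_0)^2+\tau_0\quad\text{in }L^1.
$$
Since $z_G\to1$ in probability, the normalized risk of this decoder under $\mu_G$ has the same limit, in probability over $G$. With probability $1-o(1)$ we obtain
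$$
c_{\rm opt}(\gamma_B)-c_{\rm opt}(\mu_G)\ge\frac{\tau_0}4\sqrt{d/k}\ge ck^{-9/2}\sqrt d.
$$

Choose the largest odd $k$ with $ck^{-9/2}>3\varepsilon$. A procedure as in (i) would then distinguish the two laws of Step 2 with advantage $1/3-o(1)$. Hence it needs $M>d^{k/8-1}$ signals, which proves (i).

*Step 4: sign ambiguity.* The measurement $xx^{\mathsf T}$ reveals $x$ up to sign, so $c_{\rm opt}(\gamma_B)=(1+o(1))\sqrt d$.

Under $\mu_G$, decode by choosing the sign that makes the odd function $H$ positive. Under the weighted law, $H(x)$ is conditionally Gaussian with mean and variance $R(x,x)$, and $R(x,x)\to\infty$ in probability. So the decoder errs with probability $o(1)$, and $c_{\rm opt}(\mu_G)=o(\sqrt d)$ in probability.

The two accuracy limits differ by more than twice the tolerance $\frac14\sqrt{2d}$. By Step 2, more than $d^{k/8-1}$ signals are needed for large $d$. Since $k$ is arbitrary, this proves (ii). ∎
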